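\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\tg}{\tilde g}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\begin{document}

\title[Minimax recovery from the graph Laplacian matrix]{Minimax recovery of a Riemannian metric from the graph Laplacian matrix, from sparse to dense graphs}
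\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the $n\times n$ unnormalized graph Laplacian matrix of a random sample identifies the Riemannian metric of a closed manifold of dimension $d\ge2$. The positions of the sample points are not observed. Suppose that the metric is of class $C^s$, $s\ge4$, and that the kernel has range $r$. We prove that the minimax $L^2$ error, modulo diffeomorphisms, is of exact order $(n^2r^d)^{-s/d}$, with no logarithmic factor in either bound. This holds for all bandwidths from the connectivity scale $nr^d\asymp\log n$ up to fixed bandwidth, where the rate is $n^{-2s/d}$. The effective sample size is therefore the number of edges of the graph, and the metric is resolved below the spacing of the sample. The sampling density is recovered simultaneously at the classical rate for a known manifold.
\end{abstract}

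\maketitle

\section{Introduction}

\subsection{Joint recovery from the graph Laplacian matrix}

Pal \cite{Pal} proved that an intrinsic graph Laplace operator of fixed bandwidth identifies both a Riemannian metric $g$ and a sampling density $p$, and that minimum-distance estimators of $(g,p)$ are consistent on compact classes. That theorem gives no rate. It also requires the empirical operator at every point of the manifold, and hence the entire functions $d_g(\cdot,X_j)$. As noted in \cite{Pal}, the graph Laplacian matrix does not supply these functions.

Here we use only the matrix, we let the bandwidth depend on $n$, and we find the optimal rate. A graph that joins points at distance less than $r$ has about $n^2r^d$ edges. We show that its Laplacian determines a $C^s$ metric as accurately as $n^2r^d$ well-placed point values determine a $C^s$ function, and no more accurately. The reason is that each weight records the length of a geodesic, and geodesics cross the regions that contain no sample point.

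\subsection{Related work}

Graph Laplacians with shrinking bandwidth have mostly been studied as approximations of the Laplace--Beltrami operator; see \cite{BN}. The inverse problem at fixed bandwidth is treated in \cite{Pal0,Pal}, which are our starting point.

Fefferman, Ivanov, Kurylev, Lassas and Narayanan \cite{FIKLN} reconstruct a manifold of bounded geometry from approximate distances on a net. Random noisy distances and random geometric graphs are treated in \cite{FILN,HJM1,HJM2}. In particular, Huang, Jiradilok and Mossel \cite{HJM2} estimate the distances between sample points with error $n^{-2/(d+5)}$ up to logarithms, which is below the sample spacing when $d>5$. For us the distances along edges are the data, and the unknown is the metric between the points. For point clouds on a $C^{s+1}$ submanifold, whose induced metric is $C^s$, local polynomial methods estimate tangent spaces at rate $(\log n/n)^{s/d}$ and geodesic distances at rate $(\log n/n)^{(s+1)/d}$ \cite{AL,ABL}; see also \cite{SRD}. The resolution of these methods is the sample spacing.

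The linearized distance is the geodesic ray transform of a symmetric two-tensor. We use the standard ideas of that subject: the solenoidal decomposition, the Saint-Venant operator \cite{Sh}, and ellipticity of the normal operator \cite{SU}. Sampling and statistical questions for ray transforms and travel times are studied in \cite{MS,TZ,As}. In our problem the endpoints of the rays are unknown, and each is shared by many rays.

Our iteration follows the multilevel Monte Carlo scheme of Wasilkowski and Wo\'zniakowski \cite{WW}, with the geometric sample sizes by which Krieg \cite{Kr} attained the optimal order. Coordinates made of distance functions are classical \cite{KKL}. For linear measurements, lower bounds of the present kind go back to Novak \cite{No}. Exact nonlinear measurements need another argument, since a single real number can carry unlimited information.

\subsection{Our method for joint metric-density estimation}

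Let $M$ be a closed connected smooth manifold of dimension $d\ge2$, with a smooth reference metric $g_*$ of volume one. Fix an integer $s\ge4$ and numbers $0<\beta\le s-1$ and $A\ge1$. Let $\cG$ be the set of $C^s$ metrics with $\|g\|_{C^s}\le A$ and $A^{-1}g_*\le g\le Ag_*$. Let $\Theta$ be the set of pairs $(g,p)$ with $g\in\cG$, $\|p\|_{C^\beta}\le A$, $p\ge A^{-1}$ and $\int p\,d\mu_g=1$. We call $(M,g_*,s,\beta,A)$ the \emph{model}.

The known kernel $k\ge0$ is continuous. It is positive and strictly decreasing on $[0,R^2)$ and zero elsewhere, where $0<R\le\infty$. The kernels of \cite{Pal} are those with $R=\infty$. For a known bandwidth $t>0$, define the \emph{range}
\[
r:=\min\{R\sqrt t,1\}.
\]
Let $X_1,\dots,X_n$ be independent with law $\nu=p\,\mu_g$. We observe the matrix $\mathbf L_{n,t}$ with zero row sums and off-diagonal entries
\[
(\mathbf L_{n,t})_{ij}=-\frac1{n\,t^{d/2+1}}\,k\!\left(\frac{d_g(X_i,X_j)^2}{t}\right).
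\]
Equivalently, we observe the numbers $\min\{d_g(X_i,X_j),R\sqrt t\}$. Their law is unchanged when $(g,p)$ is pulled back by a diffeomorphism, so errors must be measured after an alignment. Let $\cD(B)$ be the set of $C^2$ diffeomorphisms $\Psi$ of $M$ such that the first two derivatives of $\Psi$ and $\Psi^{-1}$ are bounded by $B$.

The estimator alternates two steps, always on fresh points. The first step backprojects the residual distances along the middle parts of the current geodesics and fits a new metric by minimum distance. Leaving out the ends of the geodesics controls the dependence between edges with a common vertex. The second step places all points in the new metric by trilateration. Together the two steps contract the error, up to an approximation term.

For the lower bound we add random oscillations at all fine scales to the metric. They act as noise on the exact distances, and we show that each edge then carries a bounded amount of information on average.

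\subsection{Main theorems for optimal recovery}

\begin{theorem}[\textbf{Recovery of the metric and density from the matrix alone}]\label{thm:upper}
There are constants $B,C,C_0$, depending only on the model, with the following property. If $n\ge2$ and $nr^d\ge C_0\log n$, there is a measurable function $(\widehat g,\widehat p)$ of $\mathbf L_{n,t}$, with $\widehat g\in\cG$, such that for every $(g,p)\in\Theta$ some random $\Psi\in\cD(B)$ satisfies
\[
\bigl(\EE\|\Psi^*\widehat g-g\|_{L^2}^2\bigr)^{1/2}\le C\,(n^2r^d)^{-s/d},
\qquad
\bigl(\EE\|\widehat p\circ\Psi-p\|_{L^2}^2\bigr)^{1/2}\le C\,n^{-\beta/(2\beta+d)}.
\]
Moreover $\Psi^*\widehat g\to g$ in $C^2$ and $\widehat p\circ\Psi\to p$ uniformly, in probability as $n\to\infty$.
\end{theorem}

\begin{theorem}[\textbf{Matching lower bound for the metric}]\label{thm:lower}
Let $A$ be sufficiently large in terms of $(M,g_*,s,\beta)$. For every $B$ there are $c>0$ and $n_0$, depending only on $B$ and the model, with the following property. If $n\ge n_0$ and $nr^d\ge1$, then every measurable function $\widehat g$ of $(\mathbf L_{n,t},X_1,\dots,X_n)$ satisfies
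\[
\sup_{(g,p)\in\Theta}\PP\Bigl(\inf_{\Psi\in\cD(B)}\|\Psi^*\widehat g-g\|_{L^2}\ge c\,(n^2r^d)^{-s/d}\Bigr)\ge\frac12 .
\]
\end{theorem}

In the setting of \cite{Pal} we have $r=1$, and the minimax rate is $n^{-2s/d}$. For a graph of average degree $\kappa\ge C\log n$ it is $(n\kappa)^{-s/d}$. The degree condition has the order of the connectivity threshold \cite{Pe}. Knowing the positions of the sample points does not improve the rate. The rate for $p$ is the usual one for density estimation on a known space \cite{Ts}.

Compared with \cite{Pal}, we assume more smoothness: four derivatives of the metric instead of two, and a H\"older density. We treat intrinsic weights only, and we make no claim about computation time.

Section~\ref{sec:prelim} introduces the norms. Section~\ref{sec:pop} states the population stability estimates, and Section~\ref{sec:pos} the properties of trilateration. Section~\ref{sec:emp} defines the estimator and states its contraction property. Section~\ref{sec:low} gives the two ingredients of the lower bound. The proofs follow in the same order in Appendices~\ref{app:prelim}--\ref{app:low}. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:emp} and Theorem~\ref{thm:lower} in Appendix~\ref{app:low}.

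\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:emp} and their proofs, we take a small number $\varrho$ as the unit of length. That is, we multiply all metrics, including $g_*$, by $\varrho^{-2}$ and keep their names. All statements there are for sufficiently small $\varrho$. Constants $c,C$ depend only on the model unless stated otherwise. The estimator will use $\varrho=c_0r$ with $c_0\le1/10$, so that $\bar d_g:=\min\{d_g,10\}$ is observed on the sample. Put
\[
\Lambda:=\varrho^{\,s-d/2}.
\]

A \emph{chart} means normal coordinates for $g_*$ on a ball of fixed, sufficiently large radius. In a chart, every $g\in\cG$ satisfies
\begin{equation}\label{eq:flat}
|\partial^jg|\le C\varrho^j\qquad(0\le j\le s).
\end{equation}
Take charts centered at the points of a maximal $1$-separated set; there are at most $C\varrho^{-d}$ of them. Let $(\zeta_\alpha)$ be a partition of unity with uniformly bounded derivatives, supported in the corresponding balls of radius $2$. For tensor fields put $\|h\|_\sigma:=\|(1+\nabla^*\nabla)^{\sigma/2}h\|_{L^2}$, using the rescaled $g_*$ and its volume. The rescaled reference metrics have uniformly bounded geometry. Hence $\|h\|_\sigma^2$ is uniformly equivalent to the sum of the squared Euclidean $H^\sigma$ norms of the $\zeta_\alpha h$ \cite{GS}.

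For a one-form $w$, let $D_gw$ be its symmetrized covariant derivative, and let $D_0$ be the Euclidean version. Let $\Pi_\xi$ be the orthogonal projection onto $\xi^\perp$. The Fourier multiplier
\[
h\longmapsto-i\bigl(2|\xi|^{-2}h\xi-|\xi|^{-4}h(\xi,\xi)\,\xi\bigr),
\]
followed by $D_0$, is the multiplier $h\mapsto h-\Pi_\xi h\Pi_\xi$. Multiply the convolution kernel of the first multiplier by a smooth cutoff that equals one near $0$ and is supported in the unit ball. Call the resulting operator $\mathsf Q$. Its symbol is smooth and of order $-1$, and for $|\xi|\ge1$ it differs from the displayed symbol by a rapidly decreasing function.

\begin{definition}[\textbf{Potential part and error norm}]
For a symmetric two-tensor $H$, define in each chart
\[
w_\alpha:=\mathsf Q(\zeta_\alpha H),\qquad h_\alpha:=\zeta_\alpha H-D_0w_\alpha .
\]
Set
\[
w_H:=\sum_\alpha w_\alpha,\qquad [H]_\sigma^2:=\sum_\alpha\|h_\alpha\|_\sigma^2,\qquad \tn H:=[H]_{-1/2}+\|H\|_{-1}.
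\]
\end{definition}

By construction, for every $j$,
\begin{equation}\label{eq:sol}
\bigl|\widehat{h_\alpha}(\xi)-\Pi_\xi\,\widehat{\zeta_\alpha H}(\xi)\,\Pi_\xi\bigr|\le C_j\langle\xi\rangle^{-j}\,|\widehat{\zeta_\alpha H}(\xi)|.
\end{equation}

\begin{definition}[\textbf{Admissible metrics}]
For $\tg\in\cG$, let $\cA(\tg)$ be the set of metrics $G=\Phi_*g'$, where $g'\in\cG$ and $\Phi$ is a $C^s$ diffeomorphism, such that $\|G-\tg\|_{C^{s-1}}<B_0\varrho^s$. Here $B_0$ is the constant of Theorem~\ref{thm:pos}.
\end{definition}

An admissible metric has only $s-1$ derivatives. Part (b) below says that the missing derivative is lost only in the potential part.

\begin{proposition}\label{prop:dec}
Let $\tg\in\cG$.
\begin{enumerate}
\item[(a)] We have $\|w_H\|_{C^{s-1/2}}\le C\|H\|_{C^{s-1}}$, and for $|\sigma|\le1$,
\[
\|w_H\|_\sigma\le C\|H\|_{\sigma-1},\qquad \|H-D_{\tg}w_H\|_\sigma\le C\bigl([H]_\sigma+\|H\|_{\sigma-1}\bigr).
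\]
\item[(b)] If $G,G'\in\cA(\tg)$, then $[G'-G]_s\le C\Lambda$.
\item[(c)] Every $C^3$ tensor field satisfies $\|f\|_{W^{1,4}}^2\le C\|f\|_{C^3}\|f\|_{-1}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:ode}
Let $G,G'$ be metrics in a chart, uniformly comparable to the Euclidean metric, whose first and second derivatives are sufficiently small. Write $u_G(x,y):=(\exp^G_x)^{-1}y$. The following hold on a smaller ball.
\begin{enumerate}
\item[(a)] $|u_G-u_{G'}|\le C\|G-G'\|_{C^1}|x-y|^2$, and $d_G-d_{G'}$ is Lipschitz with constant $C\|G-G'\|_{C^1}$.
\item[(b)] Let $2\le j\le s$ and let $G$ be bounded in $C^j$. Then $\exp^G$ and $u_G$ are bounded in $C^{j-1}$, and $d_G$ is bounded in $C^j$ away from the diagonal. If $G'$ is bounded in $C^{j+1}$, these three objects differ from those of $G'$, in the same norms, by at most $C\|G-G'\|_{C^j}$.
\end{enumerate}
\end{proposition}

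\section{Population-level stability}\label{sec:pop}

Fix $\tg\in\cG$ and write $\mu=\mu_{\tg}$. Let $\varphi_\tau$ be its geodesic flow on the unit sphere bundle $SM$, let $\gamma_v$ be the geodesic with initial velocity $v$, and let $\Sigma$ be the Liouville measure. We view a symmetric two-tensor as the function $H(v)=H(v,v)$ on $SM$. Put
\[
\Omega:=\{1\le d_{\tg}\le4\}\subset\Omega^+:=\{(2A)^{-1}\le d_{\tg}\le5\}\subset M\times M,
\]
with the measure $\mu\otimes\mu$. For $(x,y)\in\Omega^+$, let $IH(x,y)$ be the integral of $H$ along the unit-speed minimizing geodesic from $x$ to $y$.

\begin{theorem}[\textbf{Distances control the error norm}]\label{thm:stab}
For every $C^3$ symmetric two-tensor $H$,
\begin{equation}\label{eq:equiv}
c\,\tn H\le\|IH\|_{L^2(\Omega)}\le\|IH\|_{L^2(\Omega^+)}\le C\,\tn H .
\end{equation}
If $G=\tg+H\in\cA(\tg)$, then
\begin{equation}\label{eq:lin}
\|d_G-d_{\tg}-\tfrac12IH\|_{L^2(\Omega^+)}\le C\varrho\,\|H\|_{-1}.
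\end{equation}
Consequently $\|d_G-d_{\tg}\|_{L^2(\Omega)}\asymp\tn{G-\tg}$.
\end{theorem}

\begin{definition}[\textbf{Test operator}]
Fix $\psi\in C_c^\infty(1,2)$ with integral one. For a symmetric two-tensor $\phi$, let $\phi^\natural$ be the symmetric two-tensor such that $\int_{SM}\phi^\natural H\,d\Sigma=\langle\phi,H\rangle_{L^2}$ for all $H$. The map $\phi\mapsto\phi^\natural$ is a bundle isomorphism bounded in $C^s$. For $e\in L^2(\Omega)$ put
\begin{align*}
T_1(e,\phi)&:=\int_{SM}\iint\psi(\tau)\psi(\tau')\,\phi(v)\,e\bigl(\gamma_v(-\tau),\gamma_v(\tau')\bigr)\,d\tau\,d\tau'\,d\Sigma(v),\\
T_2(e,\phi)&:=-\int_{SM}\int\partial_L\bigl[\psi(L)\phi^\natural(\varphi_Lv)\bigr]\,e\bigl(\gamma_v(0),\gamma_v(L)\bigr)\,dL\,d\Sigma(v).
\end{align*}
For $N\ge1$ let $E_N$ be the spectral subspace on which $1+\nabla^*\nabla\le N^2$, and let $P_N$ be the projection onto it. Give $V_N:=E_N\oplus E_{N^{1/d}}$ the Hilbert norm $(\|\phi_1\|_{-1/2}^2+\|\phi_2\|_1^2)^{1/2}$. Define $\cT_N:L^2(\Omega)\to V_N$ by
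\[
\langle\cT_Ne,(\phi_1,\phi_2)\rangle=T_1(e,\phi_1)+T_2(e,\phi_2).
\]
Write $\cT_Ne=\iint\mathbf T\,e\,d\mu\,d\mu$, where the $V_N$-valued kernel $\mathbf T(x,y)$ vanishes outside $\Omega$.
\end{definition}

\begin{theorem}[\textbf{Finitely many tests control the error, up to a potential}]\label{thm:tests}
We have $\|\cT_N\|\le C$ and $|\mathbf T(x,y)|^2\le CN^d$. For every $x$ and $f$,
\begin{equation}\label{eq:fan}
\Bigl|\int\mathbf T(x,y)f(y)\,d\mu(y)\Bigr|^2+\Bigl|\int\mathbf T(y,x)f(y)\,d\mu(y)\Bigr|^2\le CN\int f^2\,d\mu .
\end{equation}
If $N^{-1/(4d)}\le\eta\le1$, then
\begin{equation}\label{eq:obs}
[H]_{-1/2}+\|H\|_{-5/4}\le C\bigl(|\cT_NIH|+\eta\,\tn H+\eta^{-1}N^{-s-1/2}[H]_s\bigr).
\end{equation}
\end{theorem}

\section{Positioning maps}\label{sec:pos}

We next place a point of the unknown manifold in a fitted one, using only its distances to nearby anchors. Fix a nonzero smooth function $\chi_1\ge0$ supported in $(A^{-1/2},2A^{-1/2})$, and put
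\[
\omega(y,z):=\chi_1\bigl(d_{g_*}(y,z)\bigr)\,(\exp^{g_*}_y)^{-1}z\in T_yM .
\]
On the support of $\omega$ we have $A^{-1}\le d_{g'}\le2$ for every $g'\in\cG$.

\begin{definition}[\textbf{Quadrature}]
Points $z_a$ with weights $\varpi_a$ form an \emph{$\epsilon$-quadrature} for $g'$ if $M$ has a finite Borel partition into cells $U_a\ni z_a$ of $g'$-diameter at most $\epsilon$, with $\frac12\le\varpi_a/\mu_{g'}(U_a)\le2$.
\end{definition}

\begin{theorem}[\textbf{Trilateration produces admissible metrics}]\label{thm:pos}
There are $\epsilon_1>0$, $\epsilon_0\in(0,\epsilon_1/10)$ and $B_0$, depending only on the model, with the following property. Let $g,g'\in\cG$, let $(Z_a)$ be $\epsilon_0$-dense for $g$, and let $(z_a,\varpi_a)$ be an $\epsilon_0$-quadrature for $g'$. Assume that
\begin{equation}\label{eq:match}
|\bar d_g(Z_a,Z_b)-\bar d_{g'}(z_a,z_b)|\le\varrho^s\qquad\text{for all }a,b.
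\end{equation}
Let $a(x)$ be the first index minimizing $d_g(x,Z_a)$, and put
\[
F(x,y):=\sum_a\varpi_a\,\omega(y,z_a)\bigl(d_{g'}(y,z_a)-\bar d_g(x,Z_a)\bigr).
\]
Then $F(x,\cdot)$ has a unique zero $\Phi(x)$ in the $g'$-ball of radius $\epsilon_1$ about $z_{a(x)}$. For $y$ in that ball,
\begin{equation}\label{eq:coer}
d_{g'}(\Phi(x),y)\le C|F(x,y)|.
\end{equation}
The map $\Phi$ is a $C^s$ diffeomorphism, and $\|\Phi_*g-g'\|_{C^{s-1}}<B_0\varrho^s$.
\end{theorem}

The constant $B_0$ does not depend on how the anchors were positioned. The construction can therefore be repeated without loss of regularity.

\section{Empirical convergence and optimal recovery}\label{sec:emp}

Let $(g,p)$ be the true parameter. A \emph{state} is a pair $(\tg,\Phi)$ with $\tg\in\cG$ and $\Phi_*g\in\cA(\tg)$. We require that $\tg$ be computed from the observed distances among the points used so far, and $\Phi(x)$ from these and the values $\bar d_g(x,\cdot)$ at those points. The \emph{error} of the state is $\cE:=\tn{\Phi_*g-\tg}$.

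We choose, in this order, a small constant $\eta$, a small $\epsilon\le\eta$, a large integer $m_*$, and a small $c_0$ with $c_0^{\min(\beta,1)}\le\epsilon$. We put $\varrho=c_0r$. Every selection below takes the first qualifying element of a fixed countable dense set, with the $C^s$ topology on metrics and diffeomorphisms. This makes the procedure measurable. Split the sample into three blocks, each of size at least $\lfloor n/3\rfloor$.

\begin{definition}[\textbf{Initial state and cells}]\label{def:init}
Call the points $Z_a$ of the first block \emph{pilot points}, and suppose that they are $\epsilon$-dense for $g$. Select $\tg_0\in\cG$ and distinct points $z_a$, $2\epsilon$-dense for $\tg_0$, that satisfy \eqref{eq:match} with $g'=\tg_0$. Every configuration close enough to the true one qualifies. With Voronoi volumes as weights, Theorem~\ref{thm:pos} gives a state $(\tg_0,\Phi_0)$.

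Fix a partition of $M$ into Borel sets $U_a^0$ of $g_*$-diameter at most $\epsilon$ and volume at least $c\epsilon^d$. From now on $a$ indexes these sets. Put $U_a:=\Phi_0^{-1}(U_a^0)$ and $\varpi_a:=\mu_{\tg_0}(U_a^0)$.
\end{definition}

The cell $U_a$ containing a sample point can be read from the data. We condition on the first block and on the cell labels of the second block. The points of the second block are then independent, with laws $\nu(\,\cdot\mid U_a)$.

\begin{definition}[\textbf{One stage of size $m$}]\label{def:stage}
Let $(\tg,\Phi)$ be a state, let $m\ge m_*$, and put $G:=\Phi_*g$ and $N:=\eta^2m^{2/d}$. From each cell take $2m+1$ unused points $X_{ai},X'_{ai},Z_a$ of the second block, where $1\le i\le m$. With $\mathbf T$ built from $\tg$, form
\[
\widehat\cT:=\sum_{a,b}\frac{\varpi_a\varpi_b}{m^2}\sum_{i,j}\mathbf T(\Phi X_{ai},\Phi X'_{bj})\bigl(\bar d_g(X_{ai},X'_{bj})-d_{\tg}(\Phi X_{ai},\Phi X'_{bj})\bigr).
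\]
Call a pair $(g',\Phi')$, consisting of $g'\in\cG$ and a $C^s$ diffeomorphism, \emph{feasible} if $G':=\Phi'_*g'\in\cA(\tg)$ and
\begin{equation}\label{eq:feas}
|\bar d_{G'}(\Phi X,\Phi X')-\bar d_g(X,X')|<\epsilon\varrho^s\qquad\text{for all pilot points }X,X'.
\end{equation}
Select a feasible pair that minimizes
\begin{equation}\label{eq:crit}
\bigl|\tfrac12\cT_NI(G'-\tg)-\widehat\cT\bigr|+\eta\,\tn{G'-\tg}
\end{equation}
to within $\eta\Lambda N^{-s-1/2}$. Apply Theorem~\ref{thm:pos} to $g$ and $g'$, with anchors $Z_a$, positions $z_a:=\Phi'^{-1}\Phi(Z_a)$ and weights $\varpi_a$. Call the resulting map $\Phi^+$. The output is $(g',\Phi^+)$.
\end{definition}

In the next two statements, expectations are conditional on the input state, and $C$ does not depend on $\eta,\epsilon,m_*,c_0$.

\begin{lemma}[\textbf{The empirical tests have small relative error}]\label{lem:emp}
The quantity $\xi:=|\widehat\cT-\frac12\cT_NI(G-\tg)|$ satisfies $\EE\xi^2\le C\eta^2\cE^2$.
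\end{lemma}

\begin{proposition}[\textbf{One stage contracts the error}]\label{prop:contract}
The output of a stage is a state. Its error $\cE_+$ satisfies
\[
\EE\cE_+^2\le C\eta^2\cE^2+C_\eta\Lambda^2m^{-(4s+2)/d}.
\]
\end{proposition}

\section{Information in exact distances}\label{sec:low}

This section and Appendix~\ref{app:low} use the original unit of length. Assume $nr^d\ge1$. For a constant $K\ge1$ define $\delta$ by
\begin{equation}\label{eq:delta}
\delta^{-d}=Kn^2r^d .
\end{equation}
Then $\delta\le\min\{r,n^{-1/d}\}$. Fix a smooth cutoff $\vartheta$ on $\RR^d$ that equals one for $|y|\le2$ and is supported in $|y|<3$.

\begin{definition}[\textbf{Multiscale prior}]
All coefficients below are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Choose $Q\asymp\delta^{-d}$ points $x_i$ that are $6\delta$-separated, and put
\[
u_\theta:=a_0\delta^s\sum_{i=1}^Q\theta_i\,\vartheta\bigl(\exp_{x_i}^{-1}(\cdot)/\delta\bigr),\qquad g_\theta:=(1+u_\theta)^2g_* .
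\]
The constant $a_0>0$ is chosen so that $\|u_\theta\|_{C^s}\le1/4$. Let $(\mathrm e_j)_{j\in\mathbb Z^d}$ be the real trigonometric basis of $2\pi$-periodic functions, and let $\alpha>0$ be small. For $\ell\ge0$ put $\rho_\ell:=2^{-\ell}\delta$. The \emph{functions of level $\ell$} are
\[
\alpha\,2^{-\ell}\rho_\ell^s\,\langle j\rangle^{-s-d-1}(\vartheta\mathrm e_j)\bigl(\exp_x^{-1}(\cdot)/\rho_\ell\bigr),
\]
where $j\in\mathbb Z^d$ and $x$ runs over a maximal $\rho_\ell$-separated set. Enumerate the functions of all levels as $(\phi_i)$, with coefficients $(\xi_i)$, and set
\[
u:=u_\theta+\sum_i\xi_i\phi_i,\qquad g:=(1+u)^2g_*,\qquad p:=(1+u)^{-d}.
\]
\end{definition}

The series $\sum\xi_i\phi_i$ has $C^s$ norm at most $C\alpha$ and supremum at most $C\alpha\delta^s$. For small $\alpha$ and large $A$ we thus have $\|u\|_{C^s}\le1/2$ and $(g,p)\in\Theta$. The sampling law is always $\mu_{g_*}$, so $X=(X_1,\dots,X_n)$ is independent of $u$.

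\begin{proposition}[\textbf{Bounded information per edge}]\label{prop:info}
For large $n$, the mutual information between $\theta$ and $(X,\mathbf L_{n,t})$ is at most $C_\alpha n^2r^d$. The constant $C_\alpha$ does not depend on $K$.
\end{proposition}

\begin{lemma}[\textbf{Alignment does not identify many parameters}]\label{lem:small}
Fix $B$, let $\alpha$ be sufficiently small, and let $n$ be large. For a symmetric two-tensor $\widehat g\in L^2$, let $S(\widehat g)$ be the set of $\theta$ for which some $(\xi_i)$ and some $\Psi\in\cD(B)$ give $\|\Psi^*\widehat g-g\|_{L^2}<\alpha\delta^s$. Then $S(\widehat g)$ has prior probability at most $e^{-Q}$.
\end{lemma}

\appendix

\section{Proofs of preliminary propositions}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
(a) The operator $\mathsf Q$ gains one derivative in Sobolev spaces and in H\"older spaces of noninteger order. This gives the bounds on $w_H$. Also
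\[
H-D_{\tg}w_H=\sum_\alpha h_\alpha+\sum_\alpha(D_0-D_{\tg})w_\alpha ,
\]
and $D_0-D_{\tg}$ is multiplication by Christoffel symbols, which are bounded in $C^1$.

(b) Write $G=F^*g'$ with $g'\in\cG$. By admissibility, \eqref{eq:flat} holds for $G$ when $j\le s-1$. As in \cite{CH}, we use the transformation law
\[
\partial_i\partial_jF=\Gamma(G)_{ij}^l\,\partial_lF-(\Gamma(g')\circ F)(\partial_iF,\partial_jF).
\]
By induction it gives
\begin{equation}\label{eq:CH}
|\partial^jF|\le C\varrho^{j-1}\qquad(1\le j\le s).
\end{equation}
The curvature tensor $\operatorname{Rm}(G)=F^*\operatorname{Rm}(g')$ therefore satisfies $|\partial^{s-2}\operatorname{Rm}(G)|\le C\varrho^s$. Define the Saint-Venant operator
\[
(\mathsf VG)_{ijkl}:=\partial_i\partial_kG_{jl}+\partial_j\partial_lG_{ik}-\partial_i\partial_lG_{jk}-\partial_j\partial_kG_{il}.
\]
Up to sign, $\mathsf VG$ equals $2\operatorname{Rm}(G)$ plus contractions of $G^{-1}\otimes\partial G\otimes\partial G$. Hence $|\partial^{s-2}\mathsf VG|\le C\varrho^s$, and the same holds for $G'$.

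The tensor $H=G'-G$ is $O(\varrho^s)$ in $C^{s-1}$. It follows that $\mathsf V(\zeta_\alpha H)$ is $O(\varrho^s)$ in $C^{s-2}$. Contracting the symbol of $\mathsf V$, applied to $h$, with $\xi_i\xi_k$ gives $-|\xi|^4\Pi_\xi h\Pi_\xi$. Thus \eqref{eq:sol} yields $\|h_\alpha\|_s\le C\varrho^s$. Now sum the squares over the charts.

(c) By localization it suffices to work in $\RR^d$. We use the pointwise argument familiar from \cite{BM}. Let $f=\sum_{j\ge0}f_j$ be a Littlewood--Paley decomposition, and put $S^2:=\sum_j2^{-4j}(|f_j|+|\nabla f_j|)^2$. Then $\|S\|_{L^2}\le C\|f\|_{-1}$, and
\[
|f|+|\nabla f|\le C\sum_j\min\{2^{-2j}\|f\|_{C^3},\,2^{2j}S\}\le C(\|f\|_{C^3}S)^{1/2}.
\]
Integrate the fourth power.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ode}]
The exponential maps are $C^1$-close to translations, so the geodesics in question are unique. Parametrize the two geodesics from $x$ to $y$ on $[0,1]$. Their difference $V$ vanishes at both ends and satisfies
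\[
|\ddot V|\le\tfrac14(|V|+|\dot V|)+C\|G-G'\|_{C^1}|x-y|^2 .
\]
This gives the first bound in (a). The second follows from $\partial_xd_G=-G(u_G,\cdot)/|u_G|_G$.

The geodesic vector field of $G$ is bounded in $C^{j-1}$, and differs from that of $G'$ by $O(\|G-G'\|_{C^j})$ in that norm. Gronwall's inequality for the variational equations gives the claims on $\exp^G$. The extra derivative of $G'$ makes the coefficients of its variational equations Lipschitz. The inverse function theorem gives the claims on $u_G$, and the formula for $\partial_xd_G$ gives those on $d_G$.
\end{proof}

\section{Proofs of population stability}\label{app:pop}

We repeatedly use the invariance of $\Sigma$ under $\varphi_\tau$. We also use that $\mu\otimes\mu$ is comparable to $d\Sigma\,dL$ on $\Omega^+$, in the coordinates $(x,y)=(\gamma_v(0),\gamma_v(L))$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For an even Lipschitz function $\chi$ supported in $[-5,5]$, put
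\[
\cN_\chi(H,\phi):=\int_{SM}\int\chi(\tau)\,H(\varphi_\tau v)\,\phi(v)\,d\tau\,d\Sigma(v).
\]

\paragraph{Step 1: comparison with straight lines.}
In the chart of index $\alpha$, for tensors supported in a fixed ball, define
\[
\cP_\alpha(h,\phi):=\int_{SM}\phi_x(v,v)\int_\RR h_{x+\tau v}(v,v)\,d\tau\,d\Sigma(x,v).
\]
Put $u=u_{\tg}(x,y)$, $u'=-u_{\tg}(y,x)$ and $z=y-x$. With respect to $dx\,dy$, the forms $\cN_\chi$ and $\cP_\alpha$ have kernels
\[
K=2\chi(|u|_{\tg(x)})\det\tg(x)\,|\det\partial_yu|\,\frac{u^{\otimes2}\otimes u'^{\otimes2}}{|u|_{\tg(x)}^{d+3}},
\qquad
K_0(x,z)=2\det\tg(x)\,\frac{z^{\otimes4}}{|z|_{\tg(x)}^{d+3}} .
\]
Let $\zeta'_\alpha$ be a cutoff equal to one on the ball of radius $3+5\sqrt A$. Then
\begin{equation}\label{eq:split}
\cN_\chi(H,\zeta_\alpha\phi)=\chi(0)\,\cP_\alpha(\zeta_\alpha H,\zeta_\alpha'\phi)+\cR_\alpha(\zeta'_\alpha H,\zeta'_\alpha\phi),
\end{equation}
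where $\cR_\alpha$ has kernel $\zeta_\alpha(x)K-\chi(0)K_0\zeta_\alpha(y)$.

The maps $u,u'$ are bounded in $C^3$ and equal $z+O(|z|^2)$. Hence the derivatives of order $j\le1$ of this kernel are $O(\|\chi\|_{\rm Lip}|z|^{2-d-j})$. If $\chi$ is smooth and constant near $0$, the derivatives of order two are $O(|z|^{-d})$. Cut the kernel into dyadic pieces $|z|\asymp2^{-l}$. By Schur's test and interpolation, the $l$th piece has norm at most $C2^{-l(2-\sigma-\sigma')}$ on $H^{-\sigma}\times H^{-\sigma'}$. Here $\sigma,\sigma'\ge0$, with $\sigma+\sigma'\le1$ in the Lipschitz case and $\sigma+\sigma'\le2$ in the smooth case. So $\cR_\alpha$ is bounded on $H^{-1/2}\times H^{-1/2}$, and in the smooth case on $H^{-5/4}\times H^{-1/2}$.

Next expand $K_0(x,z)=\sum_ja_j(x)Y_j(z/|z|)|z|^{1-d}$ in spherical harmonics. Convolution with $Y_j|z|^{1-d}$ is a multiplier homogeneous of degree $-1$. It maps $H^{-1/2}$ to $H^{1/2}$ locally, with norm polynomial in $j$. By \eqref{eq:flat}, both $|a_j(0)|$ and $\varrho^{-1}\|a_j-a_j(0)\|_{C^1}$ decrease faster than any power of $j$. Thus $\cP_\alpha$ is bounded on $H^{-1/2}\times H^{-1/2}$. In that norm it is within $C\varrho$ of the form $\cP^0_\alpha$ with kernel $K_0(0,z)$.

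\paragraph{Step 2: upper bounds.}
Summing \eqref{eq:split} gives $|\cN_\chi(h,\phi)|\le C\|\chi\|_{\rm Lip}\|h\|_{-1/2}\|\phi\|_{-1/2}$. If $b$ has bounded variation and is supported in $[0,5]$, its autocorrelation is even and Lipschitz. Taking it for $\chi$ gives
\begin{equation}\label{eq:avg}
\Bigl\|\int b(\tau)\,h\circ\varphi_\tau\,d\tau\Bigr\|_{L^2(SM)}\le C\|b\|_{BV}\|h\|_{-1/2}.
\end{equation}
In particular $\|Ih\|_{L^2(\Omega^+)}\le C\|h\|_{-1/2}$. Along a geodesic, $D_{\tg}w(\dot\gamma)$ is the derivative of $w(\dot\gamma)$. Hence
\begin{equation}\label{eq:pot}
ID_{\tg}w(x,y)=\partial_xd_{\tg}\cdot w^\sharp(x)+\partial_yd_{\tg}\cdot w^\sharp(y),
\end{equation}
where $\sharp$ is taken with respect to $\tg$. Write $H=(H-D_{\tg}w_H)+D_{\tg}w_H$ and apply Proposition~\ref{prop:dec}(a). This proves the upper bound in \eqref{eq:equiv}.

Write $T_i(e,\phi)=\iint T_i^\phi e\,d\mu\,d\mu$. Shifting $v$ along the flow shows that at $(x,y)=(\gamma_v(0),\gamma_v(L))$,
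\begin{equation}\label{eq:weights}
|T_1^\phi|\le C\Bigl|\int\psi(\tau)\psi(L-\tau)\,\phi(\varphi_\tau v)\,d\tau\Bigr|,
\qquad
|T_2^\phi|\le C(|\phi|+|\nabla\phi|)(y).
\end{equation}
With \eqref{eq:avg}, this gives
\begin{equation}\label{eq:Tbound}
\|T_1^\phi\|_{L^2(\Omega)}\le C\|\phi\|_{-1/2},\qquad\|T_2^\phi\|_{L^2(\Omega)}\le C\|\phi\|_1 .
\end{equation}

\paragraph{Step 3: lower bounds.}
Integration by parts in $L$ gives
\begin{equation}\label{eq:T2}
T_2(IH,\phi)=\langle H,\phi\rangle_{L^2}.
\end{equation}
So $\|H\|_{-1}\le C\|IH\|_{L^2(\Omega)}$. By Fubini's theorem, $T_1(IH,\phi)=\cN_\chi(H,\phi)$ with $\chi(\tau)=\int_{|\tau|}^\infty\psi$. This $\chi$ is smooth and equals one near $0$.

The integral of $D_0w_\alpha$ over a full line vanishes. Hence $\cP_\alpha(\zeta_\alpha H,h_\alpha)=\cP_\alpha(h_\alpha,h_\alpha)$. By Plancherel's theorem, $\cP^0_\alpha(h,h)$ is a positive multiple of
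\[
\int_{\RR^d}\int_{|v|_{\tg(0)}=1}\delta_0(\xi\cdot v)\,|\widehat h(\xi)(v,v)|^2\,dv\,d\xi\ \ge\ c\int_{\RR^d}|\xi|^{-1}|\Pi_\xi\widehat h(\xi)\Pi_\xi|^2\,d\xi .
\]
The inequality holds because a quadratic form on $\xi^\perp$ is determined by its values on unit vectors. By \eqref{eq:sol} and Step~1,
\[
\cP_\alpha(h_\alpha,h_\alpha)\ge c\|h_\alpha\|_{-1/2}^2-C\|\zeta_\alpha H\|_{-5/4}^2 .
\]
Apply \eqref{eq:split} with $\phi=h_\alpha$ and sum over $\alpha$. With $\phi_H:=\sum_\alpha\zeta_\alpha h_\alpha$, we obtain
\begin{equation}\label{eq:garding}
c\,[H]_{-1/2}^2\le T_1(IH,\phi_H)+C\|H\|_{-5/4}^2,\qquad\|\phi_H\|_\sigma\le C_\sigma[H]_\sigma .
\end{equation}
Together with \eqref{eq:Tbound}, this proves the lower bound in \eqref{eq:equiv}.

\paragraph{Step 4: linearization.}
Put $G_\tau=\tg+\tau H$ for $0\le\tau\le1$. Let $\gamma_\tau:[0,1]\to M$ be its geodesic from $x$ to $y$. The variation $V=\partial_\tau\gamma_\tau$ vanishes at both ends, and in a chart
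\[
|\ddot V|\le C\varrho(|V|+|\dot V|)+C(|H|+|\nabla H|)(\gamma_\tau).
\]
Thus $\|V\|_{C^1}\le C\int_0^1(|H|+|\nabla H|)(\gamma_\tau)$. The first variation formula gives $\partial_\tau d_{G_\tau}^2=\int_0^1H(\dot\gamma_\tau,\dot\gamma_\tau)$. Differentiating once more, we find on $\Omega^+$ that
\[
|\partial_\tau^2d_{G_\tau}|\le C\int_0^1(|H|+|\nabla H|)^2(\gamma_\tau).
\]
By Jensen's inequality and invariance of the Liouville measure of $G_\tau$, the right side has $L^2(\Omega^+)$ norm at most $C\|H\|_{W^{1,4}}^2$. Since $s\ge4$, we have $\|H\|_{C^3}\le B_0\varrho^s$. Taylor's formula and Proposition~\ref{prop:dec}(c) now give \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
The bound on $\|\cT_N\|$ is \eqref{eq:Tbound}. The Sobolev inequality on balls of radius $1/N$ gives
\[
|\phi(x)|^2\le CN^d\sum_{j\le d}N^{-2j}\int_{B(x,1/N)}|\nabla^j\phi|^2 .
\]
A minimizing geodesic spends time at most $C/N$ in any such ball. For $\phi\in E_N$, the integral of $|\phi|^2$ along the geodesic is therefore at most $CN^{d-1}\|\phi\|_0^2\le CN^d\|\phi\|_{-1/2}^2$. For $\phi\in E_{N^{1/d}}$, the same inequality at scale $N^{-1/d}$ gives $\|\phi\|_{C^1}^2\le CN\|\phi\|_1^2$. By \eqref{eq:weights}, $|\mathbf T|^2\le CN^d$.

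For fixed $x$ and $\phi\in E_N$, polar coordinates on the annulus $1\le\tau\le2$ give
\[
\int|T_1^\phi(x,y)|^2\,d\mu(y)\le C\int_{S_xM}\int_1^2|\phi|^2(\gamma_v(\tau))\,d\tau\,dv\le C\|\phi\|_0^2\le CN\|\phi\|_{-1/2}^2 .
\]
The factor $\psi(L-\tau)$ gives the same bound with $x$ and $y$ exchanged. For $T_2^\phi$, both integrals are at most $C\|\phi\|_{C^1}^2\le CN\|\phi\|_1^2$. Duality gives \eqref{eq:fan}.

By \eqref{eq:T2},
\[
\|H\|_{-5/4}\le\|P_{N^{1/d}}H\|_{-1}+N^{-1/(4d)}\|H\|_{-1}\le|\cT_NIH|+\eta\tn H .
\]
Split $\phi_H=P_N\phi_H+(1-P_N)\phi_H$. By \eqref{eq:Tbound} and \eqref{eq:equiv},
\[
T_1(IH,\phi_H)\le C|\cT_NIH|\,[H]_{-1/2}+C\tn H\,N^{-s-1/2}[H]_s .
\]
Insert both bounds in \eqref{eq:garding} and apply Young's inequality. This proves \eqref{eq:obs}.
\end{proof}

\section{Proof of the positioning theorem}\label{app:pos}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The constants $C$ below do not depend on $\epsilon_0$. We take $\varrho\le\epsilon_0$.

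\paragraph{Step 1: construction of $\Phi$.}
Fix $x_0$, put $y_0=z_{a(x_0)}$, and use charts centered at these points. Let $x$ and $y$ be within $2\epsilon_1$ of $x_0$ and $y_0$. By \eqref{eq:match}, each difference of distances that has nonzero coefficient in $F(x,y)$ is $O(\epsilon_1)$. For small $\epsilon_1$, both distances then lie in $[(2A)^{-1},3]$. The weights of these terms have bounded sum. So $F$ is bounded in $C^s$, and
\[
\partial_yF=\mathsf M+O(\epsilon_1),\qquad\mathsf M:=\sum_a\varpi_a\,\omega(y_0,z_a)\otimes\partial_yd_{g'}(y_0,z_a).
\]
Let $v_a$ be the coordinate vector of $z_a$. By \eqref{eq:flat} and the quadrature property,
\[
-g'(\mathsf Mv,v)=\sum_a\varpi_a\chi_1(|v_a|)\frac{g'(v_a,v)^2}{|v_a|_{g'}}+O(\varrho)|v|^2\ge c|v|^2 .
\]
Fix $\epsilon_1$ small. Then $F(x,\cdot)$ is uniformly bi-Lipschitz on the ball considered. Since $|F(x_0,y_0)|\le C\epsilon_0$, for small $\epsilon_0$ there is a unique zero, and it lies within $C\epsilon_0$ of $y_0$. Also \eqref{eq:coer} holds. For $x$ near $x_0$, the point $z_{a(x)}$ is within $C\epsilon_0$ of $y_0$. By uniqueness, $\Phi$ agrees near $x_0$ with the implicit function. It is therefore bounded in $C^s$ in charts.

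We have $|\bar d_{g'}(\Phi x,\Phi x')-\bar d_g(x,x')|\le C\epsilon_0$. Apply this at distance $\sqrt{\epsilon_0}$ and use the $C^2$ bound. It shows that $H:=\Phi^*g'-g$ satisfies $\|H\|_\infty\le C\sqrt{\epsilon_0}$. Thus $\Phi$ is a local diffeomorphism, injective on balls of a fixed radius. Points with the same image are within $C\epsilon_0$ of each other, so $\Phi$ is injective. As $M$ is closed and connected, $\Phi$ is a diffeomorphism.

Put $\lambda:=\|H\|_{C^{s-1}}\le C$. By interpolation, $\|H\|_{C^2}$ is small when $\epsilon_0$ is small. It remains to prove that $\lambda=O(\varrho^s)$.

\paragraph{Step 2: a sampling inequality.}
By \eqref{eq:coer} and \eqref{eq:match},
\begin{equation}\label{eq:anch}
d_{g'}(\Phi Z_a,z_a)\le C|F(Z_a,z_a)|\le C\varrho^s .
\end{equation}
So $f:=d_{g+H}-d_g$ is $O(\varrho^s)$ on pairs of anchors at distance at most $2$. By Proposition~\ref{prop:ode}(a), $|f|\le C(\varrho^s+\epsilon_0\lambda)$ on all pairs at distance at most $1$. For a $g$-unit vector $v$ at $x$, the same proposition gives
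\[
f\bigl(x,\exp^g_x(\sqrt{\epsilon_0}\,v)\bigr)=\sqrt{\epsilon_0}\,\bigl(\sqrt{1+H(v,v)}-1\bigr)+O(\epsilon_0\lambda).
\]
Therefore
\begin{equation}\label{eq:samp}
\|H\|_\infty\le C\bigl(\epsilon_0^{-1/2}\varrho^s+\epsilon_0^{1/2}\lambda\bigr).
\end{equation}

\paragraph{Step 3: a regularity inequality.}
Put $\lambda':=\|H\|_{C^2}+\varrho^s$. We claim that $\lambda\le C\lambda'$. Use charts centered at $x_0$ and $\Phi x_0$. Let $\gamma$ and $\gamma'$ be the Taylor polynomials of degree $s-1$ of $g$ and $g'$. They are within $C\varrho^s$ of $g$ and $g'$ in $C^s$, and they satisfy \eqref{eq:flat} for all $j$. Choose a linear isometry $O:(T_{x_0}M,g)\to(T_{\Phi x_0}M,g')$ within $C\|H\|_\infty$ of $D\Phi(x_0)$, and put
\[
\Psi:=\exp^{\gamma'}_{\Phi x_0}\circ\,O\circ(\exp^\gamma_{x_0})^{-1},\qquad E:=\Psi^*g'-g .
\]
In the original unit of length, all derivatives of $\gamma$ and $\gamma'$ are bounded. Hence $|\partial^j\Psi|\le C_j\varrho^{j-1}$ for all $j\ge1$, and $|\partial^sE|\le C\varrho^s$.

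Since $\Phi$ is an isometry from $g+H$ to $g'$, we have $\Phi=\exp^{g'}_{\Phi x_0}\circ D\Phi(x_0)\circ(\exp^{g+H}_{x_0})^{-1}$. Proposition~\ref{prop:ode}(b) with $j=2$ gives $\|\Phi-\Psi\|_{C^1}\le C\lambda'$ on the chart. Thus $\|E\|_\infty\le C\lambda'$, and by interpolation $\|E\|_{C^s}\le C\lambda'$. With \eqref{eq:anch}, we also get $|\Psi^{-1}z_a-Z_a|\le C\lambda'$ for the anchors that contribute to $F$ near $x_0$.

Now $d_{g'}(\Psi y,z_a)=d_{g+E}(y,\Psi^{-1}z_a)$. Compare both $d_{g+E}$ and $d_g$ with the smooth function $d_\gamma$, using Proposition~\ref{prop:ode}(b) with $j=s$. On a fixed small neighborhood of $(x_0,x_0)$ this gives
\[
F(x,\Psi y)=\sum_a\varpi_a\,\omega(\Psi y,z_a)\bigl(d_\gamma(y,Z_a)-d_\gamma(x,Z_a)\bigr)+F_1(x,y),\qquad\|F_1\|_{C^s}\le C\lambda'.
\]
The sum equals $\mathsf M_1(x,y)(y-x)$. The matrix $\mathsf M_1$ has bounded derivatives and is uniformly invertible, as in Step~1. The map $\Xi:=\Psi^{-1}\Phi$ is bounded in $C^s$ and satisfies
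\[
\Xi(x)-x=-\mathsf M_1(x,\Xi x)^{-1}F_1(x,\Xi x).
\]
Hence $\|\Xi-\mathrm{id}\|_{C^s}\le C\lambda'$ near $x_0$. So $H=\Xi^*(g+E)-g$ is $O(\lambda')$ in $C^{s-1}$ near $x_0$, which proves the claim.

\paragraph{Step 4: conclusion.}
Since $s-1>2$, Step~3 and interpolation give $\lambda\le C(\|H\|_\infty+\varrho^s)$. Insert \eqref{eq:samp} and fix $\epsilon_0$ small. Then $\lambda\le C\epsilon_0^{-1/2}\varrho^s$. Finally $\Phi_*g-g'=-\Phi_*H$, and $\Phi^{-1}$ is bounded in $C^s$.
\end{proof}

\section{Proofs of empirical convergence and recovery}\label{app:emp}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
Consider the random measure $\widehat\mu_1:=m^{-1}\sum_{a,i}\varpi_a\delta_{\Phi X_{ai}}$. We have $\varpi_a=(1+O(\varrho^s))\mu_g(U_a)$ and $\mu_G=(1+O(\varrho^s))\mu$. The density $p$ varies by $O(\varrho^{\min(\beta,1)})$ on a cell. So $\widehat\mu_1$ has mean $q\mu$ with $\|q-1\|_\infty\le C\epsilon$. By independence, for every Hilbert-valued $f$,
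\begin{equation}\label{eq:var}
\EE\Bigl|\int f\,d(\widehat\mu_1-q\mu)\Bigr|^2\le\frac{C\epsilon^d}m\int|f|^2\,d\mu .
\end{equation}
Let $\widehat\mu_2$ be the independent copy built from the $X'_{ai}$. Put $e:=(d_G-d_{\tg})\mathbf 1_\Omega$, so that $\widehat\cT=\iint\mathbf Te\,d\widehat\mu_1\,d\widehat\mu_2$. By Theorem~\ref{thm:stab}, $\|e\|_{L^2}\le C\cE$.

Write each $\widehat\mu_i$ as its mean plus a centered part. By \eqref{eq:var}, used twice, the term with two centered factors has second moment at most $Cm^{-2}\iint|\mathbf T|^2e^2\le CN^dm^{-2}\cE^2$. By \eqref{eq:var} and \eqref{eq:fan}, each term with one centered factor has second moment at most $CNm^{-1}\cE^2$. Since $d\ge2$, both $N^d/m^2$ and $N/m$ are at most $\eta^2$. The remaining term is $\cT_N((q\otimes q)e)$. By \eqref{eq:lin}, it is within $C(\epsilon+\varrho)\cE$ of $\frac12\cT_NI(G-\tg)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
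The feasible set is open and contains $(g,\Phi)$, and the criterion is continuous. So the selection is possible. Put $H:=G'-G$.

\paragraph{Step 1: the output is a state.}
By Proposition~\ref{prop:ode}(a), $d_{G'}-d_G$ is Lipschitz with constant $C\varrho^s$ on pairs at bounded distance. Every pair with $d_G\le10+\epsilon$ is within $C\epsilon$ of a pair $(\Phi X,\Phi X')$ of pilot positions with $d_G\le10-\epsilon$. By \eqref{eq:feas},
\[
|\bar d_{G'}-\bar d_G|\le C\epsilon\varrho^s\le\varrho^s\qquad\text{on }M\times M.
\]
This gives \eqref{eq:match}. The map $\Phi'^{-1}\Phi$ is $(1+C\varrho^s)$-bi-Lipschitz from $g$ to $g'$. The images of the cells therefore make $(z_a,\varpi_a)$ an $\epsilon_0$-quadrature. The anchors are $\epsilon_0$-dense, and Theorem~\ref{thm:pos} applies.

\paragraph{Step 2: the metric step.}
Put
\[
b:=\Lambda N^{-s-1/2},\qquad\cE_1:=\cE+\xi/\eta+b,\qquad\Delta:=\eta\cE_1+b/\eta .
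\]
At $(g,\Phi)$ the criterion \eqref{eq:crit} equals $\xi+\eta\cE$. At the selected pair it is thus at most $\eta\cE_1$. Hence
\[
\tn{G'-\tg}\le\cE_1,\qquad\tn H\le2\cE_1,\qquad|\cT_NIH|\le4\eta\cE_1 .
\]
Choose $m_*$ so that $N^{-1/(4d)}\le\eta$. Then \eqref{eq:obs} and Proposition~\ref{prop:dec}(b) give $[H]_{-1/2}+\|H\|_{-5/4}\le C\Delta$. Put $W:=-\frac12w_H^\sharp$. By Proposition~\ref{prop:dec}(a),
\begin{equation}\label{eq:W}
\|H-D_{\tg}w_H\|_{-1/2}+\|W\|_{-1}\le C\Delta,\qquad\|W\|_0\le C\cE_1,\qquad\|W\|_\infty\le C\varrho^s .
\end{equation}
Apply \eqref{eq:lin} to $G$ and to $G'$, and then use \eqref{eq:avg} and \eqref{eq:pot}. We obtain
\[
\bigl\|(d_{G'}-d_G)(x,z)+\partial_xd_{\tg}\cdot W(x)+\partial_zd_{\tg}\cdot W(z)\bigr\|_{L^2(\Omega^+)}\le C\Delta .
\]
Put $\Xi(x):=\exp^{g_*}_xW(x)$, and define
\begin{align*}
R_1(x,z)&:=d_{G'}(\Xi x,z)-d_G(x,z)+\partial_zd_{\tg}(x,z)\cdot W(z),\\
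R_2(x,z)&:=d_{G'}(\Xi x,\Xi z)-d_G(x,z).
\end{align*}
Expand $d_{G'}$ to first order and replace its gradient by that of $d_{\tg}$. The error is at most $C\varrho(|W(x)|+|W(z)|)$. Hence $R_1$ and $R_2$ have $L^2(\Omega^+)$ norm at most $C\Delta$.

\paragraph{Step 3: trilateration removes the potential.}
We compare $\Phi^+\Phi^{-1}x$ with $y(x):=\Phi'^{-1}\Xi x$. The point $y(x)$ lies in the ball where \eqref{eq:coer} holds for $\Phi^{-1}x$. Put
\[
\omega'(x,z):=\omega(y(x),\Phi'^{-1}z),\qquad\widehat\mu_3:=\sum_a\varpi_a\delta_{\Phi Z_a}.
\]
The kernel $\omega'$ is supported in the interior of $\Omega^+$ and is bounded in $C^1$ in $z$. By \eqref{eq:coer},
\[
\pi(x):=d_{g'}\bigl(\Phi^+\Phi^{-1}x,\,y(x)\bigr)\le C\Bigl|\int\omega'(x,z)\bigl(R_1(x,z)-\partial_zd_{\tg}\cdot W(z)\bigr)\,d\widehat\mu_3(z)\Bigr| .
\]
The anchors were not used in selecting $(g',\Phi')$, so the integrand is independent of $\widehat\mu_3$. Write
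\[
\widehat\mu_3=(\widehat\mu_3-q\mu)+(q-1)\mu+\mu .
\]
Use \eqref{eq:var} with $m=1$ and integrate in $x$. The first two parts contribute at most $C\epsilon^2(\Delta^2+\|W\|_0^2)\le C\Delta^2$ to the mean of $\int\pi^2d\mu$ over the anchors. In the third part, $R_1$ contributes at most $C\Delta^2$. The operator with kernel $\omega'\otimes\partial_zd_{\tg}$ maps $H^{-1}$ to $L^2$, because its adjoint maps $L^2$ to $H^1$ by Schur's test. By \eqref{eq:W}, $W$ also contributes at most $C\Delta^2$. Thus $\EE\int\pi^2\,d\mu\le C\,\EE\Delta^2$.

\paragraph{Step 4: conclusion.}
The triangle inequality gives
\[
\bigl|d_{g'}(\Phi^+\Phi^{-1}x,\Phi^+\Phi^{-1}z)-d_G(x,z)\bigr|\le|R_2(x,z)|+\pi(x)+\pi(z).
\]
The map $\Phi^+\Phi^{-1}$ is $(1+C\varrho^s)$-bi-Lipschitz from $\tg$ to $g'$. So the preimage of $\{1\le d_{g'}\le4\}$ lies in $\Omega^+$. Apply Theorem~\ref{thm:stab} with $g'$ in place of $\tg$, and change variables. This gives $\EE\cE_+^2\le C\,\EE\Delta^2$. By Lemma~\ref{lem:emp}, $\EE\Delta^2\le C\eta^2\cE^2+C\eta^{-2}b^2$.
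\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma:=(4s+2)/d$. Fix $\eta$ so that the factor $C\eta^2$ in Proposition~\ref{prop:contract} is at most $2^{-1-\gamma}$. Then fix $\epsilon$, $m_*$ and $c_0$. Constants may now depend on these choices. Put $\kappa:=n\varrho^d$.

\paragraph{Step 1: the iteration.}
Consider the event that the pilot points are $\epsilon$-dense and that each cell contains at least $c_1\kappa$ points of the second block, where $c_1$ is a small constant. By a covering argument and Chernoff's bound, it fails with probability at most $C\varrho^{-d}e^{-c\kappa}$. This is at most $Cn^{-4s}$ when $C_0$ is large. Whenever a step of the procedure is undefined, we return a fixed element of $\Theta$. All outputs are uniformly bounded. So the failure event, on which we take $\Psi=\mathrm{id}$, contributes a negligible amount, and we work on its complement.

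Run $J:=\lceil\log_2n\rceil$ stages, of sizes $m_j:=m_*+\lfloor c_1\kappa\,2^{j-J-3}\rfloor$. They use at most $(2m_*+1)J+c_1\kappa/2\le c_1\kappa$ points of each cell when $C_0$ is large. The initial error is at most $C\Lambda$, by admissibility. By Proposition~\ref{prop:contract}, the error of the final state $(\widehat g,\Phi)$ satisfies
\begin{equation}\label{eq:final}
\EE\cE^2\le C\Lambda^2\Bigl(2^{-J(1+\gamma)}+\sum_{j\le J}2^{-(J-j)(1+\gamma)}(\kappa2^{j-J})^{-\gamma}\Bigr)\le C\Lambda^2\kappa^{-\gamma}.
\end{equation}

\paragraph{Step 2: the metric.}
Put $H:=\Phi_*g-\widehat g$ and $w:=w_H$. Let $\Xi:=\exp^{g_*}(\frac12w^\sharp)$, with $\sharp$ taken for $\widehat g$, and let $\Psi:=\Xi\circ\Phi$. Since $\|w\|_{C^{s-1/2}}\le C\varrho^s$, the map $\Xi$ is a diffeomorphism. This bound and \eqref{eq:CH} show that $\Psi$ and $\Psi^{-1}$ are bounded in $C^{7/2}$ in the original unit of length. Taylor's formula gives
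\[
\Xi^*\widehat g=\widehat g+D_{\widehat g}w+O(|w|^2+|\nabla w|^2).
\]
By Proposition~\ref{prop:dec} and interpolation between $[H]_{-1/2}$ and $[H]_s$,
\[
\|\Psi^*\widehat g-g\|_0\le C\bigl(\|H-D_{\widehat g}w\|_0+\|w\|_{W^{1,4}}^2\bigr)\le C\bigl(\cE^{2s/(2s+1)}\Lambda^{1/(2s+1)}+\cE\bigr).
\]
By \eqref{eq:final} and Jensen's inequality, the root mean square is at most $C\Lambda\kappa^{-2s/d}$. Returning to the original unit multiplies this norm by $\varrho^{d/2}$. The bound becomes
\[
C\varrho^s\kappa^{-2s/d}=C(n^2\varrho^d)^{-s/d},
\]
as claimed.

\paragraph{Step 3: the density.}
Interpolation gives $\|H\|_0\le C\cE^{(s-1)/s}\Lambda^{1/s}$, and we have $\|w\|_0\le C\cE$. We now use the original unit. Since $(2s+1)(s-1)\ge s^2$, both $H$ and the displacement of $\Xi$ have root mean square $L^2$ norm at most $C\varrho^s\kappa^{-s/d}=Cn^{-s/d}$.

Given the first two blocks, the images under $\Phi$ of the third block are observed independent points. Their density with respect to $\mu_{\widehat g}$ is
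\[
p^\dagger=(p\circ\Phi^{-1})\,\frac{d\mu_{\Phi_*g}}{d\mu_{\widehat g}} .
\]
Since $\beta\le s-1$, it belongs to the set of $\mu_{\widehat g}$-probability densities with $C^\beta$ norm at most $C_1$ and minimum at least $1/C_1$, for a constant $C_1$. A kernel estimator of sufficiently high order in a fixed atlas estimates $p^\dagger$ with root mean square $L^2$ error at most $Cn^{-\beta/(2\beta+d)}$; see \cite{Ts}. Let $\widehat p$ be an element of that set which is nearest to the kernel estimator, to within $1/n$. It satisfies the same bound. Moreover,
\[
\|p^\dagger\circ\Psi-p\|_{L^2}\le C\|d_{g_*}(\Xi,\mathrm{id})\|_{L^2}^{\min(\beta,1)}+C\|H\|_{L^2},
\]
and the right side has root mean square at most $Cn^{-\beta/d}$. This proves the second bound.

Finally, $\Psi^*\widehat g$ is bounded in $C^{5/2}$ and $\widehat p\circ\Psi$ is bounded in $C^{\min(\beta,1)}$. Interpolation with the $L^2$ bounds gives the last assertion.
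\end{proof}

\section{Proof of the lower bound}\label{app:low}

In this appendix lengths, line integrals and the Laplacian $\Delta$ refer to $g_*$ unless stated otherwise. We first restate \eqref{eq:avg} in the original unit. For $g\in\cG$, its geodesic flow $\varphi_\tau$, and bounded $L$,
\begin{equation}\label{eq:avg2}
\int_{SM}\Bigl|\int_0^Lh(\varphi_\tau v)\,d\tau\Bigr|^2d\Sigma\le CL\|h\|_{H^{-1/2}}^2 .
\end{equation}
For small $L$, take $\varrho=L$ and use $L^2(1+L^2\lambda)^{-1/2}\le L(1+\lambda)^{-1/2}$ for $\lambda\ge0$. For larger $L$, split the interval into boundedly many pieces.

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Constants may depend on $\alpha$. Let $\mathsf E$ be the set of pairs $e=\{i,j\}$ with $d_{g_*}(X_i,X_j)\le(2+\operatorname{diam}M)r$. Put $Y_e:=d_g(X_i,X_j)$ and $Y:=(Y_e)_{e\in\mathsf E}$. Then $(X,Y)$ determines the matrix, and $\EE|\mathsf E|\le Cn^2r^d$. It suffices to bound the mutual information $\mathcal I(\theta;Y\mid X)$.

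As a function of $u$, the distance $Y_e=\inf_\gamma\int_\gamma(1+u)$ is concave and Lipschitz. Almost surely the minimizing geodesic $\gamma_e$ is unique, and the derivative of $Y_e$ in a direction $f$ is $\int_{\gamma_e}f$.

\paragraph{Step 1: reduction to Fisher information.}
The geodesic $\gamma_e$ meets at most $Cr/\rho_\ell$ of the balls of level $\ell$, and has length at most $C\rho_\ell$ in each. The coefficient law is log-concave, so the product measure satisfies a Poincar\'e inequality. Therefore
\[
\operatorname{Var}(Y_e\mid X)\le C\sum_{\ell\ge0}r\rho_\ell^{2s+1}\le C\varepsilon_*^2,\qquad\varepsilon_*^2:=r\delta^{2s+1}.
\]
Let $Z$ be an independent standard Gaussian vector indexed by $\mathsf E$. Let $\mathcal J(\varepsilon)$ be the expected trace of the Fisher information, for translations, of the law of $Y+\varepsilon Z$ given $(X,\theta)$. By de Bruijn's identity \cite{CT}, the entropy of $Y+\varepsilon Z$ given $(X,\theta)$ has derivative $\varepsilon\mathcal J(\varepsilon)$. Its entropy given $X$ increases with $\varepsilon$. Letting $\varepsilon\to0$ and using lower semicontinuity of mutual information, we get
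\[
\mathcal I(\theta;Y\mid X)\le\mathcal I(\theta;Y+\varepsilon_*Z\mid X)+\int_0^{\varepsilon_*}\varepsilon\mathcal J(\varepsilon)\,d\varepsilon .
\]
The Gaussian channel bound shows that the first term is at most $\EE\sum_e\operatorname{Var}(Y_e\mid X)/(2\varepsilon_*^2)\le Cn^2r^d$. We shall prove that for every $\ell\ge0$,
\begin{equation}\label{eq:fisher}
\varepsilon^2\mathcal J(\varepsilon)\le Cn^2r^d\bigl((\varepsilon/\varepsilon_*)^2\,2^{(2s+3)\ell}+2^{-\ell}\bigr).
\end{equation}
Choosing $2^\ell\asymp(\varepsilon_*/\varepsilon)^{1/(s+2)}$ makes the bracket $O((\varepsilon/\varepsilon_*)^{1/(s+2)})$. The integral is then at most $Cn^2r^d$, which proves the proposition. Fix $\ell$ and write $\rho=\rho_\ell$.

\paragraph{Step 2: a perturbation for each edge.}
Let $g^0$ be the metric obtained by deleting level $\ell$ from $u$. Let $\gamma^0_e$ be its minimizing geodesic, parametrized by $g_*$-arclength on $[0,L]$. Here $L=L_e\asymp d_{g_*}(X_i,X_j)$. By minimality, the distance between $\gamma^0_e(\tau)$ and $\gamma^0_e(\tau')$ is at least $|\tau-\tau'|/3$. It equals $(1+O(\rho))|\tau-\tau'|$ when $|\tau-\tau'|\le3\rho$.

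If $L<100\rho$, put $f_e:=0$. Otherwise fix a smooth nonincreasing $b$ on $[0,\infty)$ with $b(0)=1$ and $b=0$ on $[1,\infty)$, and put
\[
F_e(z):=\frac1\rho\int_{L/3}^{2L/3}b\bigl(d_{g_*}(z,\gamma^0_e(\tau))^2/\rho^2\bigr)\,d\tau .
\]
Then $|\nabla^jF_e|\le C_j\rho^{-j}$. The support $T_e$ has volume at most $CL\rho^{d-1}$, and lies at distance at least $cL$ from both endpoints. The formula for the Laplacian of a radial function gives
\begin{align*}
\int_{\gamma^0_e}\rho^2\Delta F_e&=\frac L3\Bigl(\int_\RR\bigl(2d\,b'(x^2)+4x^2b''(x^2)\bigr)dx+O(\rho)\Bigr)\\
&=\frac L3\Bigl(2(d-1)\int_\RR b'(x^2)\,dx+O(\rho)\Bigr).
\end{align*}
This has modulus comparable to $L$. Let $f_e$ be the multiple of $\Delta F_e$ with $\int_{\gamma^0_e}f_e=1$. Then
\begin{equation}\label{eq:fe}
|\nabla^jf_e|\le C_j\rho^{-j}/L,\qquad\|f_e\|_{H^{-1/2}}^2\le\|f_e\|_{H^{-1}}\|f_e\|_{L^2}\le C\rho^d/L .
\end{equation}
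Split $f_e$ into $O(L/\rho)$ pieces by a partition of unity subordinate to the balls of radius $2\rho$ of level $\ell$. Expand each piece in a Fourier series. This writes $f_e=\sum_ib_{ei}\phi_i$ with functions of level $\ell$ only. The coefficients are summable, and
\begin{equation}\label{eq:be}
\sum_ib_{ei}^2\le C4^\ell\rho^{-2s-1}/L .
\end{equation}
They do not depend on the variables $\xi_i$ of level $\ell$.

\paragraph{Step 3: integration by parts.}
Let $S(x)=\pi\tan(\pi x/2)$ be the negative logarithmic derivative of the coefficient density. It has mean zero and finite variance. Put $M_{e'e}:=\int_{\gamma_{e'}}f_e$ and
\[
S_e:=\sum_ib_{ei}S(\xi_i)+\varepsilon^{-1}\sum_{e'\in\mathsf E}(\mathbf 1_{e'=e}-M_{e'e})Z_{e'} .
\]
Let $\Upsilon$ be a smooth compactly supported function, evaluated at $Y+\varepsilon Z$. Condition on $(X,\theta)$. Integrating by parts in the $\xi_i$, the first sum contributes $\EE\sum_{e'}M_{e'e}\partial_{e'}\Upsilon$ to $\EE[\Upsilon S_e]$. Integrating by parts in $Z$, the second contributes $\EE\sum_{e'}(\mathbf 1_{e'=e}-M_{e'e})\partial_{e'}\Upsilon$. So $\EE[\Upsilon S_e]=\EE\,\partial_e\Upsilon$. Up to sign, the $e$th component of the score of $Y+\varepsilon Z$ is therefore a conditional expectation of $S_e$. Hence
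\begin{equation}\label{eq:score}
\varepsilon^2\mathcal J(\varepsilon)\le C\varepsilon^2\,\EE\sum_{e\in\mathsf E}\sum_ib_{ei}^2+\EE\sum_{e,e'\in\mathsf E}(\mathbf 1_{e'=e}-M_{e'e})^2 .
\end{equation}

\paragraph{Step 4: distinct edges.}
Condition on $u$ and on the endpoints of $e$. Suppose first that $e'$ is disjoint from $e$. Use polar coordinates for $g$, whose Jacobian at radius $\tau$ is at most $C\tau^{d-1}$. Apply \eqref{eq:avg2} to $h=f_e\,g/(1+u)$. With \eqref{eq:fe}, this gives
\[
\EE\bigl[M_{e'e}^2\mathbf 1_{e'\in\mathsf E}\bigr]\le Cr^{d+1}\rho^d/L .
\]

Suppose next that $e'$ shares an endpoint $x$ with $e$. Let $\lambda$ be the length of $\gamma_{e'}\cap T_e$. By minimality $\lambda\le CL$, so $M_{e'e}^2\le C\lambda/L$. By Bishop's comparison theorem, along a minimizing ray from $x$ the polar Jacobian at radius $\tau'>\tau$ is at most $C(\tau'/\tau)^{d-1}$ times its value at $\tau$. Integrating in $\tau'\le Cr$ gives
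\[
\EE\bigl[M_{e'e}^2\mathbf 1_{e'\in\mathsf E}\bigr]\le\frac{Cr^d}L\int_{T_e}d_g(x,z)^{1-d}\,d\mu_g(z)\le Cr^d(\rho/L)^{d-1}.
\]

\paragraph{Step 5: the diagonal.}
The event $L<100\rho$ has probability at most $C\rho^d$. Outside it, parametrize $\gamma_e$ and $\gamma^0_e$ affinely on $[0,1]$, and let $D$ be their $C^1$ distance. By \eqref{eq:fe}, $|1-M_{ee}|\le CD/\rho$.

Fix one endpoint $x$, and put $U:=\frac12d_g(x,\cdot)^2$ and $U^0:=\frac12d_{g^0}(x,\cdot)^2$. The terminal velocities of the two geodesics are the respective gradients of $U$ and $U^0$ at the other endpoint. Solving the geodesic equations backwards gives
\[
D\le C\bigl(|dU-dU^0|+\rho^{s-1}\bigr).
\]
By Hessian comparison, $U$ and $U^0$ are uniformly semiconcave. So $\Delta U$ and $\Delta U^0$ are measures bounded above by $C\mu_{g_*}$. Let $0\le\chi\le1$ be a smooth cutoff equal to one on all possible second endpoints, supported in a ball of radius $Cr$, with $|\Delta\chi|\le Cr^{-2}$. On that ball $U\le Cr^2$ and $|U-U^0|\le C\rho^sr^2$. Hence
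\[
\int\chi\,d|\Delta U|\le Cr^d+\Bigl|\int U\Delta\chi\Bigr|\le Cr^d,
\]
and the same holds for $U^0$. Therefore
\[
\int\chi\,|d(U-U^0)|^2=-\int\chi\,(U-U^0)\,\Delta(U-U^0)+\frac12\int(U-U^0)^2\Delta\chi\le C\rho^sr^d .
\]
It follows that $\EE[(1-M_{ee})^2\mathbf 1_{e\in\mathsf E}]\le C(\rho^d+r^d\rho^{s-2})$.

\paragraph{Step 6: summation.}
For $j\in\{1,d-1\}$ we have $\EE[L_e^{-j}\mathbf 1_{e\in\mathsf E}]\le Cr^{d-j}$. Each pair is disjoint from at most $n^2$ pairs and shares an endpoint with at most $2n$. By \eqref{eq:be}, \eqref{eq:score} and Steps~4 and~5,
\[
\varepsilon^2\mathcal J(\varepsilon)\le Cn^2r^d\Bigl(\frac{\varepsilon^24^\ell}{r\rho^{2s+1}}+n^2r^d\rho^d+nr^d(\rho/r)^{d-1}+(\rho/r)^d+\rho^{s-2}\Bigr).
\]
The first term in the bracket equals $(\varepsilon/\varepsilon_*)^22^{(2s+3)\ell}$. By \eqref{eq:delta}, each of the others is at most $2^{-\ell}$. For the third, use $d-1\ge d/2$ and $nr^d(\delta/r)^{d/2}=K^{-1/2}$. This proves \eqref{eq:fisher}.
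\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $\tau:=\alpha\delta^s$. Constants here depend on $B$ but not on $\alpha$. Embed $M$ smoothly in a Euclidean space, so that maps into $M$ are vector-valued functions. Let $P$ be the spectral projection of $-\Delta$ onto eigenvalues at most $N_0^2$, where $N_0$ is a large constant.

The set $\cD(B)$ is precompact in $C^1$, and $P$ has finite rank. So $\cD(B)$ splits into at most $C\tau^{-C}$ classes with the following property: two maps $\Psi,\Psi'$ of one class are within a prescribed small constant in $C^1$, and $\|P(\Psi'-\Psi)\|_{L^2}\le\tau$.

Suppose that $\theta,\theta'\in S(\widehat g)$ are witnessed by maps $\Psi,\Psi'$ of the same class. Write $F:=\Psi^{-1}\Psi'=\exp^{g_*}W$, with $\|W\|_{C^1}$ small. Since $|g-g_\theta|\le C\tau$, we have
\begin{equation}\label{eq:close}
\|F^*g_\theta-g_{\theta'}\|_{L^2}\le C\tau .
\end{equation}
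Both $g_\theta$ and $g_{\theta'}$ are conformal to $g_*$. So the trace-free part of $F^*g_*=g_*+\mathcal L_Wg_*+O(|W|^2+|\nabla W|^2)$ has $L^2$ norm at most $C\tau$. For $d\ge2$ the conformal Killing operator has injective symbol. Its elliptic estimate gives, after absorbing the quadratic term,
\[
\|W\|_{H^1}\le C(\tau+\|W\|_{L^2}).
\]
Since $\Psi'=\Psi\circ F$ and $\Psi\in\cD(B)$, we also have
\[
\|W\|_{L^2}\le C\|\Psi'-\Psi\|_{L^2}\le C\tau+CN_0^{-1}\|\Psi'-\Psi\|_{H^1}\le C\tau+CN_0^{-1}\|W\|_{H^1}.
\]
For large $N_0$ it follows that $\|W\|_{H^1}\le C\tau$. Then \eqref{eq:close} gives $\|g_\theta-g_{\theta'}\|_{L^2}\le C\tau$. This norm is at least $c\,\delta^{s+d/2}|\theta-\theta'|$, so $|\theta-\theta'|\le C\alpha\sqrt Q$.

Thus $S(\widehat g)$ is covered by $C\tau^{-C}$ balls of radius $C\alpha\sqrt Q$ in $\RR^Q$. The prior density is at most one, so $S(\widehat g)$ has probability at most $C\tau^{-C}(C\alpha)^Q$. This is at most $e^{-Q}$ when $\alpha$ is small and $n$ is large.
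\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\alpha$ as in Lemma~\ref{lem:small}. Under the product of the marginal laws of $\theta$ and of the data, the event $\theta\in S(\widehat g)$ has probability at most $e^{-Q}$. Apply the data processing inequality to this event, as in the continuum Fano inequality of \cite{DW}. With Proposition~\ref{prop:info}, we obtain under the joint law
\[
\PP\bigl(\theta\in S(\widehat g)\bigr)\le\frac{C_\alpha n^2r^d+\log2}Q .
\]
Since $Q\ge cKn^2r^d$, this is at most $1/4$ for a large constant $K$. Outside this event the loss is at least
\[
\alpha\delta^s=\alpha K^{-s/d}(n^2r^d)^{-s/d}.
\]
The prior is supported in $\Theta$, so the theorem follows.
\end{proof}

\end{document}
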